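# A Lower Bound for Tuned and Cloned Acceleration of Approximate Packing LP Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a lower bound for the framework of London, Vardi, Wierman and Yi, which runs a packing LP solver on a uniform $\epsilon_s$-fraction of the variables and thresholds all variables at the resulting prices. With $m$ constraints, $n$ variables and smallest capacity $B$, their analysis loses $O(\sqrt{m\log n/(\epsilon_sB)})$ to sampling. We show that a loss $\epsilon$ of this order is unavoidable for a worst-case approximate solver, provided $m\ge9$, $n\ge B^5$ is large, $\epsilon_s\le1/2$ and $\epsilon_sB\ge m\ln n$. The bound holds even if every capacity of the sampled LP is tuned separately and the best of $\exp(n^{1/9})$ samples is kept. The solver's only inaccuracy is to change the capacities by a relative amount $n^{-\Theta(\min\{m,1/\epsilon\})}$. In contrast, at tolerance $(5n)^{-m-3}$, randomly perturbing the capacities forces exact prices with high probability. For the original one-parameter tuning, we also show that the factor $1/\alpha^2$ lost to a solver with slackness $1<\alpha\le2$ is necessary.

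## 1 Introduction

This paper studies how far black-box acceleration of approximate linear programming (LP) solvers can be improved by tuning the sampled problem and repeating the sample.

We consider packing problems with columns $a_j\in[0,1]^m$, values $c_j\ge0$ and capacities $b\in\mathbb R^m_{\ge0}$:

$$
\text{maximize }\sum_{j=1}^n c_jx_j\quad\text{subject to}\quad\sum_{j=1}^n a_jx_j\le b,\qquad 0\le x_j\le1. \tag{1}
$$

Write $\mathrm{OPT}$ for the optimal value and $B=\min_\ell b_\ell$.

London et al. (2018) give a random $\epsilon_s$-fraction of the columns to a solver, obtain dual prices $\phi$, and set $x_j=1$ exactly when $c_j>\phi\cdot a_j$. Their solver need not be exact. It may be any algorithm that satisfies dual complementary slackness up to a factor $\alpha$. For $\alpha$ close to 1, their Theorem 3.1 gives, with high probability, a feasible solution of value at least

$$
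\frac{1-\epsilon_f}{\alpha^2}\,\mathrm{OPT},\qquad \epsilon_f=3\sqrt{\frac{6(m+2)\log n}{\epsilon_sB}}. \tag{2}
$$

There are good reasons to suspect that (2) is loose. The factor $m\log n$ comes from a union bound over all threshold rules. The analysis also makes no use of two features of the framework. One is *tuning*, in which the sampled capacities are rescaled until the output is feasible. The other is *cloning*, in which several samples are drawn and the best output is kept. A natural further step is to tune each capacity separately, using the loads observed in the full LP as feedback.

### Contributions of this paper.

We show that none of these devices improves the order of the sampling loss against a worst-case solver. The two lower bounds below assume that $n\ge B^5$ is large, $\epsilon_s\le1/2$ and $\epsilon_sB\ge m\ln n$. Let $\epsilon$ be a small constant multiple of $\sqrt{m\ln n/(\epsilon_sB)}$.

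1. For $m\ge9$, there is an LP on which, for almost every sample, *every* choice of sampled capacities lets the solver force infeasibility or a loss of $\epsilon$. A tolerance of $\alpha-1=n^{-\Theta(\min\{m,1/\epsilon\})}$ is enough.
2. For $m\ge3$ and the original tuning rule, the solver can force infeasibility or a ratio below $(1-\epsilon)/\alpha^2$, for every $1<\alpha\le2$. So (2) is optimal up to the constant in $\epsilon_f$.
3. Both bounds survive $\exp(n^{1/9})$ clones.
4. If $\alpha-1\le(5n)^{-m-3}$, randomly perturbing the capacities forces the solver to return exact prices with high probability. So for $\epsilon\le1/m$, removing the effect of the tolerance takes $\Theta(m\log n)$ bits of accuracy.

The first result is the main one. Its difficulty is that the capacities are chosen after the sample, so they can avoid any isolated ill-conditioned point. We therefore build an LP that is ill-conditioned at every useful capacity vector.

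The LP contains chains of two-row *stages*. Each stage passes a change in its capacities to the next through a sawtooth map of slope $n^{\Omega(1)}$. The first half of a chain magnifies the solver's tolerance, after which the solver can choose the state of each remaining stage independently. Each choice releases a different list of valuable columns. The solver can then exchange lists that use the same capacity in the sample but different capacity in the full LP.

Our solver is tailored to the instance, as the black-box guarantee permits. We make no claim about exact solvers, particular commercial solvers or practical problem sizes. The bounds also do not cover methods that reweight or alter columns, or that modify the returned prices or solution.

### Summary of related literature.

Learning prices from a sample goes back to Devanur and Hayes (2009) and Agrawal, Wang and Ye (2014). The latter prove that random-order online algorithms need $B=\Omega(\log m/\epsilon^2)$. That lower bound applies to all online algorithms, but it is logarithmic in $m$ and independent of $n$. It is matched by methods that keep updating their decisions or prices (Kesselheim et al. 2014; Gupta and Molinaro 2016). For static prices in a stochastic model, Teng and Wang (2026) prove an upper bound of $\tilde O(m/\epsilon^2)$ samples.

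The closest analysis is that of Molinaro and Ravi (2014), who remove the dependence on $n$ by rounding the columns, at the cost of a quadratic dependence on $m$. They identify large families of disjoint threshold sets as an obstacle to analyzing the unrounded method. Our second result turns that obstacle into a lower bound. Exploiting the most unrepresentative of many sets is standard in lower bounds for uniform convergence (Li, Long and Srinivasan 2001). Feldman (2016) uses adversarially chosen empirical minimizers in a related way.

Our chains are in the tradition of Klee and Minty (1972) and of Murty (1980), who showed that a parametric LP can have exponentially many breakpoints. Composed sawtooth maps also appear in Telgarsky (2016). Here the breakpoints must lie near every capacity vector that produces a good solution, and they must survive sampling. Our last result is a quantitative form of the classical perturbation of the right-hand side (Charnes 1952).

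## 2 A Black-Box Model of Tuning and Cloning

In this section we specify what the accelerator may ask and what the solver may answer.

A *sample* is a uniformly random set $S\subset[n]$ of size $\epsilon_sn$, which we take to be an integer. The *sample LP* with capacities $b'\ge0$ is

$$
\text{maximize }\sum_{j\in S}c_jx_j\quad\text{subject to}\quad\sum_{j\in S}a_jx_j\le b',\qquad 0\le x_j\le1. \tag{3}
$$

London et al. use $b'=(1-\epsilon_f)\epsilon_sb/\alpha$ and search over $\epsilon_f$. We allow any $b'$, chosen with knowledge of $S$ and of the full LP.

At a price vector $\phi\ge0$, the *reduced value* of column $j$ is $c_j-\phi\cdot a_j$. The column is *accepted*, *tied* or *rejected* according as this number is positive, zero or negative. We call $\phi$ *feasible* if its accepted columns fit within $b$ in LP (1). We call it *$\varrho$-good* if, in addition, they have total value at least $\varrho\,\mathrm{OPT}$.

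A price $\phi$ is *$\alpha$-admissible* for $(S,b')$ if LP (3) has a feasible solution $x$ such that:

- $x_j=0$ for every rejected $j\in S$;
- $x_j\ge1/\alpha$ for every accepted $j\in S$;
- $\sum_{j\in S}a_{\ell j}x_j\ge b'_\ell/\alpha$ whenever $\phi_\ell>0$.

With multipliers $\psi_j=\max\{0,c_j-\phi\cdot a_j\}$ for the upper bounds, these are the conditions defining a $(1,\alpha)$-approximation algorithm in London et al.

We say that $\phi$ is *strongly* $\alpha$-admissible if one can take $x_j=1$ in the second condition. Equivalently, $\phi$ is an exactly optimal price for some capacities $b''$ with $b'/\alpha\le b''\le b'$.

London et al. assume *general position*, meaning that no price ties more than $m$ columns. For a fixed matrix, this fails only when $c$ lies in one of finitely many proper subspaces. Both of our constructions leave $c$ free in a nonempty open set, so we take them to be in general position.

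## 3 Results

In this section we state the lower bounds, apply them to cloning, and examine the role of the solver's tolerance.

### 3.1 A Worst-case Lower Bound

Let $c_0=10^{-6}$ and let $n_0$ be a sufficiently large absolute constant. We have not optimized either. Assume

$$
n\ge\max\{n_0,B^5\},\qquad \epsilon_s\le\tfrac12,\qquad \epsilon_sB\ge m\ln n, \tag{4}
$$

and define

$$
\epsilon=c_0\sqrt{\frac{m\ln n}{\epsilon_sB}}.
$$

The last condition in (4) holds whenever (2) is nontrivial.

**Theorem 3.1.** *Assume (4) and $m\ge9$. There is a packing LP in general position, with $m$ constraints, $n$ variables and smallest capacity $B$, for which the following holds with probability at least $1-\exp(-n^{1/8})$ over $S$. For every $b'\ge0$ and every*

$$\alpha\ge1+n^{-c_0\min\{m,1/\epsilon\}},$$

*some strongly $\alpha$-admissible price for $(S,b')$ is not $(1-\epsilon)$-good.*

*Proof.* The LP is constructed in Section 4. Lemma 4.2 shows that the sample has a property called richness with the stated probability. Lemma 4.6 gives the conclusion for every rich sample. ∎

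When $\alpha-1\le\epsilon$, this matches the total loss in (2) up to a constant. For the original tuning rule we can allow any $1<\alpha\le2$ and recover the factor $1/\alpha^2$ as well.

**Theorem 3.2.** *Assume (4), $m\ge3$ and $1<\alpha\le2$. There is a packing LP in general position, with $m$ constraints, $n$ variables and all capacities equal to $B$, for which the following holds with probability at least $1-\exp(-n^{1/8})$ over $S$. For every nonnegative multiple $b'$ of $b$, some $\alpha$-admissible price for $(S,b')$ is not $\big((1-\epsilon)/\alpha^2\big)$-good.*

The proof is at the end of Section 4. Both theorems hold for all permitted $b'$ at once, so they apply to adaptive searches.

**Corollary 3.3.** *In the setting of either theorem, there is a deterministic $(1,\alpha)$-approximation algorithm with the following property. Suppose each of $N$ clones draws a sample and calls the algorithm any number of times, with any capacities permitted by that theorem. With probability at least $1-N\exp(-n^{1/8})$, every resulting thresholded solution is infeasible or falls below the ratio in that theorem.*

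*Proof.* On a sample LP of the hard instance, the algorithm returns an admissible price that is not good, together with its primal solution, whenever one exists. This takes a finite search over sign patterns of the prices and reduced values. Otherwise it returns an exact solution. Now take a union bound over the clones. ∎

### 3.2 The Accuracy Needed to Force Exact Prices

The next result complements Theorem 3.1. The two exponents have the same order when $\epsilon\le1/m$. For larger $\epsilon$ a gap remains.

**Proposition 3.4.** *Fix any packing LP with $m\le n$, any $S$, and any $b^0\in[0,n]^m$. Draw $b'$ uniformly from $b^0+[0,1]^m$. If $1\le\alpha\le1+(5n)^{-m-3}$, then with probability at least $1-1/n$ every $\alpha$-admissible price is exactly optimal for LP (3).*

*Proof.* By complementary slackness, the capacities for which $\phi$ is optimal form the convex set

$$
Z(\phi)=\sum_{j\in S\text{ accepted}}a_j+\sum_{j\in S\text{ tied}}[0,1]\,a_j+\sum_{\ell:\,\phi_\ell=0}[0,\infty)\,e_\ell .
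$$

This set depends only on the face containing $\phi$ in an arrangement of at most $n+m$ hyperplanes. There are at most $\sum_{t\le m}2^t\binom{n+m}{t}\le(5n)^m$ faces (Edelsbrunner 1987).

Let $\Delta=2n(\alpha-1)$. If $\phi$ is admissible, raising its accepted variables to 1 shows that $b'\in Z(\phi)+[-\Delta,\Delta]^m$. Enlarge $Z(\phi)$ to this set one coordinate at a time. By convexity, each step adds length at most $2\Delta$ on every line in that coordinate direction. So $b'$ lies in the enlargement but outside $Z(\phi)$ with probability at most $2m\Delta$. Finally, $(5n)^m\cdot2m\Delta\le1/n$. ∎

## 4 Proofs

In this section we construct the LP of Theorem 3.1 and analyze it in four steps. We then prove Theorem 3.2.

Write $p=\epsilon_s$ and $K=pB$. Condition (4) gives

$$
m\le B\le n^{1/5},\qquad p\ge n^{-1/5},\qquad \epsilon\le c_0,\qquad \epsilon^2K/m=c_0^2\ln n.
$$

In particular, $\epsilon K/m$ and $\epsilon B/m$ tend to infinity with $n$. All asymptotic statements are uniform in the other parameters.

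We use the following standard estimate. It follows from Theorem 11.1.4 of Cover and Thomas (2006) by bounding relative entropy by the $\chi^2$-divergence.

**Lemma 4.1.** *For $0<p\le1/2$ and integers $N\ge1$ and $0\le q\le N$,*

$$
\Pr[\mathrm{Bin}(N,p)=q]\ge\frac1{N+1}\exp\left(-\frac{2(q-pN)^2}{pN}\right).
$$

We compute probabilities as if each column were sampled independently with probability $p$. By Lemma 4.1, conditioning on $|S|=pn$ multiplies a failure probability by at most $n+1$. It therefore suffices to prove failure bounds of the form $n^{O(1)}\exp(-\Omega(n^{3/20}))$.

### The construction

Set

$$
d=\left\lfloor\min\left\{\frac{m-1}8,\frac1{1600\epsilon}\right\}\right\rfloor,\qquad h=\left\lfloor\frac{m-1}{4d}\right\rfloor,\qquad r=hd.
$$

Then $d\ge1$, $h\ge2$, $m/7\le r\le m/4$ and $d/3\ge c_0\min\{m,1/\epsilon\}$. Strong admissibility is preserved when $\alpha$ increases, so we may assume

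$$\alpha=1+\delta,\qquad\delta=n^{-d/3}.$$

The remaining parameters are

$$
G=4\lceil n^{2/5}\rceil,\quad Q=\lceil n^{7/20}\rceil,\quad w=3B/Q,\quad k=\lceil4B/r\rceil,\quad \tau=200\epsilon,
$$

$$
\lambda_i=n^{-2i-1},\qquad \eta=n^{-d-2},\qquad \xi=\lambda_{2d}/(2n^3).
$$

**Rows.** Row 0 has capacity $B$. There are $h$ *chains*, each with stages $1,\dots,2d$. We omit the chain from the notation. Stage $i$ has a row $C_i$ of capacity $2B$ and a row $P_i$ of capacity $B$. Any remaining rows are zero and have capacity $B$.

**Grains.** Each stage has *types* $g=0,\dots,G$. Let $\chi(g)=g\bmod2$, and put

$$
u_{i,g}=e_{C_i}+\frac gG\,e_{P_i}+\frac{\chi(g)}{10}\,e_{P_{i+1}},\qquad v_{i,g}=\mathbf 1\cdot u_{i,g}-\lambda_ig^2.
$$

The last term of $u_{i,g}$ is omitted when $i=2d$. Each type has $Q$ small columns, called *grains*. Grain $j$ has vector $wu_{i,g}$ and value $w(v_{i,g}+\xi_j)$, where the $\xi_j\in(0,\xi)$ are distinct. We order the grains of a type by decreasing $\xi_j$. A grain has *mass* $w$, so each type has mass $3B$.

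**Tokens.** Each stage $i>d$ has *lists* $g=0,\dots,G-1$ of columns called *tokens*. Even lists are *long* and have $k$ tokens. Odd lists are *short* and have $\lfloor(1-\tau)k\rfloor$ tokens. The $t$-th token of a list of length $L$ has a *level* $f_j\in((t-1)/L,\,t/L)$. We choose all levels in the LP more than $n^{-3}$ apart. A token in list $g$ has vector and value

$$
e_0+\eta(u_{i,g}+u_{i,g+1}),\qquad r+\eta(v_{i,g}+v_{i,g+1}-\lambda_{2d}f_j).
$$

There are $O(n^{19/20})$ grains and tokens. We pad to $n$ columns using the vector $e_0$ and values in $(0,1/2)$. All entries lie in $[0,1]$. All tokens together put load at most $2\eta n$ on any row of a chain.

**Reduced values.** Write $\phi_\ell=1+y_\ell$ on the rows of the chains, with $y_{P_{2d+1}}=0$. Define the *cutoff* $f$ by $\phi_0=r-\eta\lambda_{2d}f$, and let

$$
\rho_i(g)=v_{i,g}-\phi\cdot u_{i,g}=-\lambda_ig^2-y_{C_i}-\frac gG\,y_{P_i}-\frac{\chi(g)}{10}\,y_{P_{i+1}}. \tag{5}
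$$

A grain of type $g$ has reduced value $w(\rho_i(g)+\xi_j)$. The reduced value of a token in list $g$ is a positive multiple of

$$
f-f_j+\frac{\rho_i(g)+\rho_i(g+1)}{\lambda_{2d}}. \tag{6}
$$

In Steps 1–4, *good* means $(1-\epsilon)$-good.

### Step 1: The sample is rich

A long list is *ordinary* if, for every $N\le k$, the number of sampled tokens among its first $N$ is within $\tau pk$ of $pN$. A *window* is a set of $\lceil G/12\rceil$ consecutive lists in one stage. The sample is *rich* if the following hold.

- **(R1)** Every prefix of the grains of every type has sampled mass within $K/1000$ of $p$ times its mass.
- **(R2)** Every window contains an ordinary long list.
- **(R3)** For every $f\in[1/25,1]$ and every integer $q$ with $|q-pfk|\le2\tau pk$, every window contains a short list with exactly $q$ sampled tokens of level below $f$.

**Lemma 4.2.** *The sample is rich with probability at least $1-\exp(-n^{1/8})$.*

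*Proof.* A prefix violates (R1) only if its number of sampled grains deviates from the mean by more than $pQ/3000$. Since $pQ\ge n^{3/20}$, the Chernoff bound gives probability $\exp(-\Omega(n^{3/20}))$.

For the other two properties, note that $16K/m\le pk\le35K/m$. Hence

$$\tau^2pk\to\infty,\qquad 960\,\tau^2pk\le(\ln n)/20.$$

By Kolmogorov's maximal inequality, a long list fails to be ordinary with probability at most $1/(\tau^2pk)\le1/2$. Lists are disjoint, so a window violates (R2) with probability $\exp(-\Omega(G))$.

For (R3), fix $f$, $q$ and a short list. Let $N$ be its number of tokens of level below $f$. Then $|N-fk|\le\tau k+2\le2\tau k$. It follows that $N\ge k/30$, that $|q-pN|\le4\tau pk$, and that $0\le q\le N$. By Lemma 4.1, the list has the required count with probability at least

$$\frac{\exp(-960\tau^2pk)}{k+1}=\Omega(n^{-1/4}).$$

A window has $\Omega(n^{2/5})$ short lists, so they all fail with probability $\exp(-\Omega(n^{3/20}))$.

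As $f$ varies, the set of tokens below it takes at most $n+1$ values. A union bound over polynomially many events completes the proof. ∎

### Step 2: Good prices constrain the capacities

Call type $g$ of stage $i$ *active* if $\rho_i(g)\ge-\lambda_i$. Every type with an accepted or tied grain is active.

**Claim 4.3.** *At a feasible price, all $\rho_i(g)$ are negative, and the active types of each stage lie among three consecutive integers.*

*Proof.* If $\rho_i(g)\ge0$, the whole type is accepted and puts load $3B$ on $C_i$, which is infeasible. If $g$ and $g'\ge g+3$ were both active, then (5) would give

$$
\rho_i(g+2)+\rho_i(g'-2)=\rho_i(g)+\rho_i(g')+4\lambda_i(g'-g-2)\ge2\lambda_i,
$$

contradicting the first assertion. ∎

**Lemma 4.4.** *A good price puts load at least $(1-8\epsilon)B$ on row 0. Moreover, suppose that $S$ is rich and that some exactly optimal price for $(S,b')$ is good. Then more than $h/2$ chains satisfy*

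$$
|b'_{C_i}-2K|\le K/50,\qquad |b'_{P_i}-K|\le K/50\qquad\text{for all }i\in[2d]. \tag{7}
$$

*Proof.* Take mass $2B-1$ of the even type $G/2$ in each of the $2r$ stages, and tokens of total amount $B$. This solution is feasible, so $\mathrm{OPT}\ge7rB-3r-1$.

Every column has value at most $ra_{0j}+\sum_{\ell\ne0}a_{\ell j}+\xi$. Let $s_\ell$ be the capacity of row $\ell$ that a good price leaves unused in the full LP. Comparing its value with $(1-\epsilon)\mathrm{OPT}$ gives

$$
rs_0+\sum_{\ell\text{ in a chain}}s_\ell\le7\epsilon rB+3r+2\le8\epsilon rB.
$$

This proves the first assertion. It also shows that fewer than $800\epsilon r\le h/2$ chains have a row with $s_\ell>B/100$.

Now take a good optimal price and a chain with no such row. In each stage, the accepted grains have mass between $1.99B-o(1)$ and $2B$. They put load between $0.79B-o(1)$ and $B$ on $P_i$, since the preceding stage contributes at most $0.2B$. Their average type therefore lies in $[0.39G,0.51G]$.

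By Claim 4.3, any type $g$ with an accepted grain satisfies $2\le g\le G-2$, and

$$-\xi<\rho_i(g)<0,\qquad \rho_i(g\pm2)<0.$$

Taking differences in (5) gives $|y_{P_i}|\le3G^2\lambda_i=o(1)$ in every stage of the chain. Then (5) gives $y_{C_i}=o(1)$ as well. All prices in the chain are thus positive, so all its rows are tight in an optimal solution of LP (3).

Within a type, the accepted grains form a prefix and at most one grain is tied. By (R1), the mass used by that optimal solution is within $K/1000+w$ of $p$ times the accepted mass. Each row meets at most six active types. Hence, on every row of the chain,

$$|b'_\ell-pb_\ell|\le K/100+6K/1000+o(1)\le K/50.\qquad∎$$

### Step 3: The solver can steer a chain

**Lemma 4.5.** *Suppose $S$ is rich and a chain satisfies (7). Then each stage $i>d$ has a window, depending only on $b'$, with the following property. For any choice of one list $g_i$ from each window, there are positive prices on the rows of the chain and values $x_j\in[0,1]$ for its sampled grains such that:*

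1. *accepted grains have $x_j=1$ and rejected grains have $x_j=0$;*
2. *every row $\ell$ of the chain has sample load in $[b'_\ell/\alpha,\,b'_\ell]$, however the token variables are set;*
3. *for $i>d$, we have $\rho_i(g_i),\rho_i(g_i+1)\in(-\xi,0)$, and $\rho_i(g)<-\lambda_i$ for all other $g$.*

*Proof.* We first choose the masses and then the prices.

*The masses.* Let $z_i=b'_{C_i}$. For a *position* $\theta\in[g,g+1]$, put mass $z_i(g+1-\theta)$ on type $g$ and mass $z_i(\theta-g)$ on type $g+1$. The resulting loads on $C_i$, $P_i$ and $P_{i+1}$ are

$$z_i,\qquad z_i\theta/G,\qquad z_i\Lambda(\theta)/10,$$

where $\Lambda(\theta)$ is the distance from $\theta$ to the nearest even integer. So positions $\theta_i$ and $\theta_{i+1}$ fill row $P_{i+1}$ exactly when

$$
\theta_{i+1}=F_i(\theta_i):=\frac G{z_{i+1}}\left(b'_{P_{i+1}}-\frac{z_i\Lambda(\theta_i)}{10}\right).
$$

The map $F_i$ sends every unit interval $[g,g+1]$ affinely onto one and the same interval $W_{i+1}$. By (7), $W_{i+1}$ lies in $[G/4,3G/4]$ and has length at least $G/11$. For each $i>d$, fix a window of lists $g$ with $[g,g+1]\subset W_i$.

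Let the first position range over

$$J_1=\frac{Gb'_{P_1}}{z_1}\,[\alpha^{-1/2},1].$$

Since $1-\alpha^{-1/2}\ge\delta/4$, this interval has length at least $G\delta/10$. Define $J_{i+1}=F_i(J_i)$. Either $J_i$ contains a unit interval $[g,g+1]$, or at least half of $J_i$ lies in one. Thus

$$|J_{i+1}|\ge\min\{G/11,\ |J_i|\,G/22\}.$$

Since $G/22\ge n^{1/3}$ and $\delta=n^{-d/3}$, we obtain $|J_d|\ge2$. Therefore $J_{d+1}=W_{d+1}$.

Now pick any $\theta_{2d}\in[g_{2d},g_{2d}+1]$. Because $F_i([g_i,g_i+1])=W_{i+1}$, we can choose preimages $\theta_i\in[g_i,g_i+1]$ for $i=2d-1,\dots,d+1$. We can then choose preimages $\theta_i\in J_i$ for $i=d,\dots,1$. For $i\le d$, define $g_i=\lfloor\theta_i\rfloor$.

Finally, multiply all masses by $\alpha^{-1/2}$. Every row now has load in $[b'_\ell/\alpha,\,b'_\ell/\sqrt\alpha]$. The remaining capacity is at least $\delta b'_\ell/4\ge2\eta n$, which gives property 2.

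*The prices.* Each required mass is at most $2.02K$. By (R1), each type has sampled mass greater than $2.9K$. For each of the types $g_i$ and $g_i+1$, fill the sampled grains in order up to the required mass. If $j$ is the first sampled grain that is not completely filled, require $\rho_i(g)=-\xi_j$ for that type. Set all other grain variables to zero.

Given $y_{P_{i+1}}$, these two equations determine $y_{C_i}$ and $y_{P_i}$. Solve them for $i=2d,\dots,1$. Assume inductively that $|y_{P_{i+1}}|\le3G^2\lambda_{i+1}$, and put $\omega=\xi+|y_{P_{i+1}}|$. Then $G\omega=o(\lambda_i)$. Subtracting the two equations gives

$$|y_{P_i}|\le G(2G\lambda_i+\omega)\le3G^2\lambda_i,$$

which continues the induction. By (5), $y_{C_i}=o(1)$ too, so the prices are positive.

The function

$$g\mapsto\rho_i(g)+\lambda_i(g-g_i)(g-g_i-1)+\chi(g)\,y_{P_{i+1}}/10$$

is affine, and its absolute value is at most $\omega$ at $g_i$ and $g_i+1$. Its absolute value is therefore at most $(2G+1)\omega$ on all types. For $g\notin\{g_i,g_i+1\}$ it follows that

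$$\rho_i(g)\le-2\lambda_i+(2G+2)\omega<-\lambda_i.$$

All grains of these types are rejected. This proves properties 1 and 3. ∎

We say that these prices *open* the lists $g_i$, $i>d$.

### Step 4: Some admissible price is not good

**Lemma 4.6.** *If $S$ is rich, then for every $b'\ge0$ some strongly $\alpha$-admissible price is not good.*

*Proof.* Suppose that all strongly admissible prices are good. This includes the exactly optimal ones, so by Lemma 4.4 more than $h/2$ chains satisfy (7). Call these chains *steerable*.

*A first solution.* In each steerable chain, use (R2) and Lemma 4.5 to open an ordinary long list at every stage $i>d$. Fix the prices and grain variables of these chains. Delete their rows and grains from LP (3), and subtract from each of their tokens the cost of its entries in the deleted rows. Solve the remaining LP exactly.

By properties 1 and 2 of Lemma 4.5, the combined price $\phi$ is strongly admissible. It is therefore good. Let $f$ be its cutoff.

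By (6) and property 3, a token in an open list is accepted if $f_j<f-n^{-3}$ and rejected if $f_j\ge f$. At most one token in the entire LP has its level in $[f-n^{-3},f)$. Call it *exceptional*.

*The cutoff lies in $[1/25,1)$.* More than $r/2$ long lists are open. If $f\ge1$, they contribute at least $rk/2-1>B$ accepted tokens, which is infeasible. So $f<1$, and in particular the padding columns are rejected.

By Claim 4.3 and (6), an accepted token in any chain has level below $f$, and both types belonging to its list are active. Each stage has at most two lists whose types are both active. Lemma 4.4 now gives

$$B/2\le(1-8\epsilon)B\le2r(fk+1).$$

Since $k\le5B/r$ and $B/r\to\infty$, we obtain $f\ge1/25$.

*A second solution.* At least $\lfloor h/2\rfloor\ge h/3$ steerable chains contain no exceptional token. Keep $\phi_0$ fixed and consider one of them. Whichever lists we open using Lemma 4.5, the accepted tokens are exactly those in open lists with level below $f$. All other tokens of the chain are rejected, by (6), property 3 and $f<1$.

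Suppose a currently open list has $q$ sampled tokens of level below $f$. The list is ordinary, so $|q-pfk|\le2\tau pk$. By (R3), its window contains a short list with exactly $q$ such tokens. Apply Lemma 4.5 again to open these short lists instead. Set the sampled token variables of the chain to 1 if accepted and to 0 otherwise.

Do this in every steerable chain with no exceptional token, and leave everything else unchanged. The sample load on row 0 is exactly what it was before. The new price $\phi'$ is therefore strongly admissible.

In the full LP, each replacement reduces the number of accepted tokens by at least $f\tau k-2\ge\tau k/30$. There are at least $r/3$ replacements. Since $\phi$ is feasible, the load of $\phi'$ on row 0 is at most

$$
B-\frac r3\cdot\frac{\tau k}{30}\le B-\frac{80}9\,\epsilon B<(1-8\epsilon)B.
$$

By Lemma 4.4, $\phi'$ is not good. This is a contradiction. ∎

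### Proof of Theorem 3.2

When all capacities are scaled together, nearly parallel columns can replace the chains. We keep $p$, $K$ and $G$, and define the other symbols afresh.

*The LP.* Let $r=\lfloor(m-1)/2\rfloor\ge m/4$. Use rows $0,C_1,P_1,\dots,C_r,P_r$, and leave any remaining row zero. For $i\in[r]$ and $g\in[G]$, create a list $(i,g)$ with $k^+$ columns if $g$ is even and $k^-$ columns if $g$ is odd, where

$$
k^+=\lfloor B/r\rfloor+1,\qquad k^-=\left\lfloor\frac{(1-2\epsilon)B}{r\alpha^2}\right\rfloor.
$$

Put the remaining columns in an extra list $(1,0)$.

A column in list $(i,g)$ has entry $1-\eta$ in row $C_i$, entry $1-\eta g$ in row $P_i$, and entry 1 in every other nonzero row. Its value is $\mathbf 1\cdot a_j-\eta^2g^2+\xi_j$, with $0<\xi_j<\eta^2$.

Fix $0<\gamma\le\epsilon/4$ with $\alpha(1-\gamma)\ge1$. For small enough $\eta>0$, all nonzero entries lie in $[1-\gamma,1]$ and all values lie in $(2r+1)[1-\gamma,1+\gamma]$. In particular, $\mathrm{OPT}\ge(1-\gamma)(2r+1)B$.

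*The sample.* Put $q^+=\lceil pk^+\rceil$ and $q^-=\lceil(1+\epsilon)q^+/\alpha^2\rceil$. For either sign,

$$|q^\pm-pk^\pm|\le4\epsilon K/r,\qquad pk^\pm\ge K/(5r),\qquad q^\pm\le k^\pm.$$

By Lemma 4.1, a list of length $k^\pm$ has exactly $q^\pm$ sampled columns with probability at least

$$\frac{\exp(-160\epsilon^2K/r)}{2B}=\Omega(n^{-1/4}).$$

So, with the required probability, every $i$ has a long list with exactly $q^+$ sampled columns and a short list with exactly $q^-$. Assume this event.

*The prices.* Choose one list $(i,g_i)$ for each $i$. Set $\phi_{C_i}=1-\eta g_i^2$ and $\phi_{P_i}=1+2\eta g_i$. Give any zero row price 0, and choose $\phi_0$ so that the prices sum to $2r+1+t$. A column in list $(i,g)$ then has reduced value

$$\xi_j-\eta^2(g-g_i)^2-t.$$

Call the value of this expression at $t=0$ the *score* of the column. Scores are positive on the chosen lists and negative elsewhere.

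Given $0\le T<|S|$, fill the sampled columns in decreasing order of score until $\sum_jx_j=T$. Let $t$ be the score of the first sampled column that is not completely filled. For small $\eta$ the prices are nonnegative. Accepted sampled columns have $x_j=1$, rejected ones have $x_j=0$, and every nonzero row has sample load in $[(1-\gamma)T,T]$.

If $T$ is at least the number of sampled columns in the chosen lists, then $t<0$ and those lists are accepted in full. Otherwise $t>0$ and nothing outside them is accepted.

*The solver's answer.* Let $b'=\beta\mathbf 1$. There are three cases.

- If $\alpha\beta\ge|S|$, then $\phi=0$ is admissible with all $x_j=1/\alpha$. It accepts every column and is infeasible.
- If $rq^+\le\alpha\beta<|S|$, choose the long lists and $T=\alpha\beta$. The solution $x/\alpha$ shows that the price is admissible. It accepts at least $rk^+>B$ columns and violates row 0.
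- If $\alpha\beta<rq^+$, choose the short lists and $T=\beta/(\alpha(1-\gamma))$, which is less than $rq^-$. The solution $x$ shows that the price is admissible. It accepts at most $rk^-$ columns, so its value is at most

$$
\frac{(1+\gamma)(1-2\epsilon)}{(1-\gamma)\alpha^2}\,\mathrm{OPT}<\frac{1-\epsilon}{\alpha^2}\,\mathrm{OPT}.\qquad∎
$$
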